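# A Short Proof of the Growth-Function Theorem for k-Winner Classifiers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ridella, Rovetta, and Zunino found that a k-winner classifier with $N_h$ prototypes and $N_c$ classes has growth function $N_c^{\lfloor N_h/k\rfloor}$. Their derivation decomposes a graph of prototypes into connected components. This note replaces the decomposition with a single pass through the sample: the class of a pattern is forced unless all $k$ of its winners are new, and this happens at most $\lfloor N_h/k\rfloor$ times. Equally spaced prototypes attain the bound. The argument covers every dimension, sample size, and number of classes, and it uses no earlier result. The value for an individual placement of the prototypes is also characterized, and is shown to be smaller in some cases.**

***Index Terms*—Growth function, K-winner machine, prototype classifiers, reject option.**

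## I. Introduction

GENERALIZATION bounds of the Vapnik–Chervonenkis (VC) type depend on the number of ways in which a family of classifiers can label a sample [1]. For nearest-prototype rules with adjustable positions, this number grows with the dimension of the data space [2]. The K-winner machine of Ridella, Rovetta, and Zunino [3]–[5] avoids that dependence by settling the positions first and learning only the prototype classes. Its building block is the k-winner classifier (kWC), which answers only when the $k$ nearest prototypes agree.

The main theorem on this model gives the growth function of a kWC with $N_h$ prototypes. The value is $2^{\lfloor N_h/k\rfloor}$ for two classes [3, Th. 2] and $N_c^{\lfloor N_h/k\rfloor}$ for $N_c$ classes [3, Th. 4]. The proof in [3, App. B] is the only earlier one known to the writer ([4] and [5] were consulted in abstract only). It joins prototypes that win together, splits the resulting graph into components, and attaches a set of patterns to each component. It then shows that a component carries a single class and that different components have disjoint pattern sets. Finally, it multiplies the individual counts and bounds the number of components.

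The present proof needs no graph. It keeps one observation from [3], namely, that two classified patterns with a common winner receive the same class. If the sample is read in order, a class can therefore be chosen only at a pattern whose $k$ winners have not appeared before. Each such pattern uses up $k$ prototypes, and the upper bound follows. An explicit placement, which [3] does not provide for $k>1$, gives the matching lower bound.

The general devices involved are classical. Controlling a set system through a disjoint subfamily is familiar from matching theory and from the sunflower lemma [6]. Counting the steps at which a label is still undetermined is typical of mistake-bound arguments [7]. The contribution here is their application to the kWC.

Section II fixes the model, and Section III states the results. Section IV works through an example, and Section V compares the two proofs. All proofs are in the appendixes.

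## II. The k-Winner Classifier

### A. Classification Rule

Let $D\ge1$, $1\le k\le N_h$, and $N_c\ge2$. A *placement* is a set $\mathrm W$ of $N_h$ distinct prototypes in $\mathbb R^D$. The *winner set* $\mathrm W_k(\mathbf x)$ of a pattern $\mathbf x\in\mathbb R^D$ consists of the $k$ prototypes nearest to $\mathbf x$ in Euclidean distance. Ties are resolved by any fixed rule that ignores classes.

A *calibration* is an arbitrary assignment of one of $N_c$ classes to each prototype. The calibrated kWC gives $\mathbf x$ the class $t$ if every member of $\mathrm W_k(\mathbf x)$ has class $t$. If the members disagree, it discards $\mathbf x$.

### B. Growth Function

A *sample* is a sequence of patterns $\mathbf x_1,\ldots,\mathbf x_n$, with $n\ge1$. A configuration of target classes $(t_1,\ldots,t_n)$ is *supported* if some calibration makes the kWC give class $t_i$ to $\mathbf x_i$ for every $i$. As in [3], the placement stays fixed while the targets vary, and a discarded pattern does not count as correctly classified. Define

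$$\mathrm{GF}_{\mathrm W}(n)=\max_{\mathbf x_1,\ldots,\mathbf x_n}\#\{\text{supported configurations}\},\qquad \mathrm{GF}(n)=\max_{\mathrm W}\mathrm{GF}_{\mathrm W}(n).$$

Thus $\mathrm{GF}(n)$ is the worst-case count for $N_h$ prototypes fixed in advance. This is the quantity evaluated in [3], whose proof ends by taking the largest possible number of components.

## III. Theory for the k-Winner Classifier

Throughout, $d=\lfloor N_h/k\rfloor$. Appendix A contains the whole proof of the main theorem. Appendix B proves two complementary results, on which the main theorem does not depend.

### A. Growth Function in the Binary and Multiclass Cases

*Theorem 1:* The growth function of a kWC with $N_h$ prototypes and $N_c$ classes is

$$\mathrm{GF}(n)=N_c^{\min(n,d)}. \tag{1}$$

One placement attains this value for all $n$ and $k$ simultaneously.

For $n\ge d$, formula (1) reads $\mathrm{GF}(n)=N_c^{\lfloor N_h/k\rfloor}$, which is the assertion of Theorems 2 and 4 of [3]. The condition $n\ge d$ is implicit there, since $n$ patterns have only $N_c^n$ target configurations.

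### B. Dependence on the Placement

Let $\mu(\mathrm W)$ be the largest number of pairwise disjoint winner sets of a placement $\mathrm W$.

*Theorem 2:* Every placement satisfies $\mathrm{GF}_{\mathrm W}(n)=N_c^{\min(n,\mu(\mathrm W))}$.

For $k=1$, each prototype is its own winner, so $\mu(\mathrm W)=N_h$. Hence the two-class rule has VC dimension $N_h$ for every placement, which is Theorem 1 of [3].

The discussion in [3, Sec. III-A] suggests that the count is independent of the placement for larger $k$ as well. The next result shows that this reading is false. The maximum over $\mathrm W$ is therefore necessary for the equality in (1), although the upper bound holds for every placement.

*Theorem 3:* Divide the unit square into $3L\times3L$ equal square cells, and let $\mathrm W$ consist of their $N_h=9L^2$ centers. Take $k=3L^2$, so that $d=3$. If $L$ is large enough, then $\mathrm{GF}_{\mathrm W}(n)\le N_c^2$ for all $n$, whatever the tie rule.

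## IV. An Example

Place six prototypes at $1,\ldots,6$ on a line, and let $k=2$. Table I shows the pass through a sample of four patterns.

**TABLE I. One Pass Through a Sample**

| $i$ | $\mathbf x_i$ | Winner set | All winners new? | Class $t_i$ |
|---|---|---|---|---|
| 1 | 1.5 | {1, 2} | yes | at most $N_c$ choices |
| 2 | 3.5 | {3, 4} | yes | at most $N_c$ choices |
| 3 | 2.5 | {2, 3} | no | equals $t_1$ |
| 4 | 5.5 | {5, 6} | yes | at most $N_c$ choices |

The pass gives the bound $N_c^3$. The third pattern also forces $t_1=t_2$, so this sample supports only $N_c^2$ configurations. A component decomposition records such links. The pass can ignore them, because they only lower the count. Without the third pattern, the bound is attained.

## V. Discussion and Conclusion

The derivation in [3] counts the configurations of each sample exactly and then maximizes. The theorem requires only a bound for all samples and one sample that meets it. Dropping the exact count removes the graph, the connectivity argument, the partition of the sample, and the product formula.

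The upper bound uses only the fact that each pattern consults $k$ prototypes selected without regard to classes. It therefore holds for any dissimilarity measure. The statistical use of the growth function in [3, Secs. III-B and III-C] is a separate matter and is not examined here.

## Appendix A
## Proof of Theorem 1

*Theorem 1:* $\mathrm{GF}(n)=N_c^{\min(n,d)}$, and one placement attains this value for all $n$ and $k$.

*Proof:* Put $m=\min(n,d)$.

*Upper bound.* Fix a placement and a sample. Call position $i$ *fresh* if $\mathbf x_i$ shares no winner with an earlier pattern. The winner sets at fresh positions are disjoint and have $k$ elements each, so at most $m$ positions are fresh. At any other position $i$, the pattern $\mathbf x_i$ shares a winner with some $\mathbf x_j$, $j<i$. Then $t_i=t_j$ in every supported configuration, since both equal the class of that winner. Read from left to right, a supported configuration is thus determined by its entries at the fresh positions. Hence there are at most $N_c^m$ such configurations.

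*Lower bound.* Put the prototypes at $1,2,\ldots,N_h$ on a coordinate axis. For $j=1,\ldots,m$, let $\mathbf x_j$ be the midpoint of the block $B_j=\{(j-1)k+1,\ldots,jk\}$. The members of $B_j$ are within $(k-1)/2$ of $\mathbf x_j$, and all other prototypes are at least $(k+1)/2$ away. Hence $\mathrm W_k(\mathbf x_j)=B_j$. Put any remaining patterns at distance less than $1/2$ from $\mathbf x_1$, where the winner set is still $B_1$. Giving each block an arbitrary class yields $N_c^m$ supported configurations. Q.E.D.

## Appendix B
## Proofs of Theorems 2 and 3

*Theorem 2:* $\mathrm{GF}_{\mathrm W}(n)=N_c^{\min(n,\mu(\mathrm W))}$.

*Proof:* Put $m=\min(n,\mu(\mathrm W))$. Fresh positions have disjoint winner sets, so there are at most $m$ of them, and the upper bound follows as in Appendix A. Conversely, take $m$ patterns with disjoint winner sets, and repeat the first until the sample has length $n$. Giving each of these winner sets an arbitrary class yields $N_c^m$ configurations. Q.E.D.

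*Theorem 3:* For the $3L\times3L$ grid with $k=3L^2$ and $L$ large, $\mathrm{GF}_{\mathrm W}(n)\le N_c^2$.

*Proof:* By Theorem 2, it suffices to exclude three disjoint winner sets. Suppose that such sets exist for infinitely many $L$. Since $N_h=3k$, they partition $\mathrm W$.

If $r$ is the distance from a pattern $\mathbf x$ to its farthest winner, the polynomial $\|\mathbf y-\mathbf x\|^2-r^2$ in $\mathbf y$ is nonpositive at the winners and nonnegative at the other prototypes. Take this polynomial for each of the three sets, and rescale it by a positive factor so that its coefficient vector has unit length. Along a subsequence of $L$, the three polynomials converge, uniformly on the closed unit square $Q$, to nonzero polynomials

$$f_i(\mathbf y)=a_i\|\mathbf y\|^2+\mathbf b_i\cdot\mathbf y+e_i,\qquad i=1,2,3.$$

At each prototype, one of the three approximating polynomials is nonpositive and the other two are nonnegative. The grids become dense, so

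$$f_1f_2f_3\le0\quad\text{on }Q. \tag{2}$$

Each $f_i$ takes both signs in the interior of $Q$. Otherwise, since its zero set has area zero, it would have one strict sign on a finite union of closed squares in $Q$ of area greater than $2/3$. For large $L$, its approximating polynomial would have that strict sign at more than two thirds of the prototypes. This is impossible, because that polynomial is nonpositive at one third of the prototypes and nonnegative at the rest.

The zero set $Z_i$ of $f_i$ is therefore a line or a circle that meets the interior of $Q$, and $f_i$ changes sign across it. Some curve $Z$ occurs an odd number of times in the list $Z_1,Z_2,Z_3$. Distinct lines and circles share at most two points, so $Z$ has a point in the interior of $Q$ that lies on no $Z_i\ne Z$. Crossing $Z$ at this point reverses the sign of an odd number of factors. The product $f_1f_2f_3$ then takes both signs in $Q$, contrary to (2). Q.E.D.
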